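\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\begin{document}

\title{The Exponential Price of Pure Differential Privacy and One-Bit Uploads in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit uploads with pure differential privacy (DP) are attractive in federated learning (FL), in the hope that enrolling more clients makes up for what they lose. This paper determines how many more clients are needed in the worst case over learning problems. Each client holds $D$ independent records from one unknown distribution, and the server is untrusted. We show that every interactive $(\epsilon,\delta)$-DP protocol with polynomially small $\delta$ can be simulated by an $(\epsilon,0)$-DP protocol in which each client uploads a single bit, using $e^{\mathcal O(D\epsilon^2)}$ times polynomially many clients. Our main result is that the exponential factor is unavoidable. We construct a classification problem that polynomially many $(\epsilon,\delta)$-DP clients solve in one round, but on which every $(\epsilon,0)$-DP protocol needs $e^{\Omega(D\epsilon^2)}$ clients, whatever its message length and number of rounds. However many clients are enrolled, an adaptive Byzantine adversary controlling an $e^{-\Omega(D\epsilon^2)}$ fraction of them reduces such a protocol to guessing. If records are limited to $\poly(D)$ bits, both bounds hold with exponent $\Omega(\epsilon\sqrt D/\ln(1/\delta))$. Pure and approximate DP are therefore exponentially far apart in FL, although they are polynomially related both with one record per client and with a trusted curator.
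\end{abstract}

\begin{IEEEkeywords}
Byzantine robustness, differential privacy, federated learning, lower bounds, one-bit transmission, secret sharing
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), a server trains a model from the messages of $M$ clients, each of which keeps a dataset of $D$ records \cite{mcmahan}. A large deployment constrains these messages in three ways. They must be short, to control \textbf{communication overhead}. They must limit \textbf{privacy leakage} to a server that is not trusted. Finally, training must survive \textbf{Byzantine attacks}, in which some messages are chosen maliciously.

Lan, Xiao and Zhang \cite{lan} meet all three constraints with one device. Their PRoBit+ method rounds each coordinate of a model update to a random bit. The rounding noise provides $(\epsilon,0)$-differential privacy (DP), also called pure DP, and a bit leaves a malicious client little room. Their analysis suggests an appealing thesis: whatever is lost to one-bit uploads and pure privacy can be bought back by enrolling more clients.

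That analysis concerns one aggregation rule, and we ask whether the thesis holds for FL in general. \emph{Suppose that some private protocol, with long messages and a small $\delta>0$, solves a learning problem. How many clients does a pure one-bit protocol need to solve it?}

Two extreme cases suggest that the answer is ``not many more.'' When $D=1$, a local randomizer can be made pure \cite{bns} and compressed to one bit \cite{bs}. When a trusted curator holds all the records, an $(\epsilon,\delta)$-DP algorithm for a statistical task can be made replicable with polynomial overhead \cite{stable}, and the exponential mechanism \cite{mt} then selects its canonical output with pure DP, at a cost linear in the output length. FL lies between these extremes, and we show that it behaves like neither. Our contributions are the following.
\begin{itemize}
\item We prove that the compressor and aggregator of PRoBit+ are universal for identically distributed clients. With one bit per client, they simulate any $(\epsilon,\delta)$-DP protocol that uploads $B$ bits in total, using $e^{4D\epsilon^2}\poly(B,1/\epsilon)$ clients and tolerating a Byzantine proportion $e^{-2D\epsilon^2}/\poly(B,1/\epsilon)$ (Theorem~\ref{thm:upper}).
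\item We prove that both exponents are optimal up to constant factors, even among pure protocols with unlimited messages and interaction (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). This is the main result. Up to polynomial factors, the price of $\delta=0$ is $e^{\Theta(D\epsilon^2)}$.
\item We show that the gap does not come from a huge data domain. For constant $\epsilon$ and $\delta=1/\poly(D)$, there is a problem with $\poly(D)$-bit records that $\mathcal O(\sqrt D)$ approximately private clients solve although $1\%$ of them are Byzantine. Pure DP needs $e^{\Omega(\sqrt D/\ln D)}$ clients for it even with no attack.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:scheme} gives the one-bit simulation. Section~\ref{sec:theory} analyzes it and establishes the lower bound, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

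\section{Related Work}\label{sec:related}

\textbf{One-Bit Uploads}

Sign-based training \cite{bernstein} and its stochastic variants \cite{jin,lan} are analyzed for particular optimization methods. General statements come from the statistical query (SQ) model. Local DP with one record per client is polynomially equivalent to SQ \cite{klnrs}, and bounded communication can be simulated by SQs bit by bit \cite{svw}. Feldman and Ghazi \cite{fg} study queries to tuples of samples. Treating a whole dataset as one sample simulates a pure protocol at cost $e^{\mathcal O(D\epsilon)}$, and covers $\delta>0$ only when $\delta\ll e^{-D\epsilon}$.

Theorem~\ref{thm:upper} combines this style of simulation with the max-information bound of Rogers et al.\ \cite{rrst}, which we prove in the needed form by a truncation related to that of Ghazi et al.\ \cite{ghazi}. Its role is to identify the exponent that our lower bound matches.

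\textbf{Pure and Approximate Privacy}

Our privacy model is the inter-silo record-level DP of Lowy and Razaviyayn \cite{lr}, in which optimal $(\epsilon,\delta)$ rates for convex learning are known \cite{lr,gao}. With a trusted curator, pure DP can cost a factor polynomial in the length of a record \cite{beimel,su}. Lin et al.\ \cite{lin} remove $\delta$ by randomized post-processing when it is exponentially small in the output dimension. Exponential gaps are known between central and local privacy \cite{klnrs} and between kinds of interaction \cite{jmr}.

To our knowledge, Theorem~\ref{thm:lower} is the first gap between pure and approximate DP on independent, identically distributed records that is superpolynomial in the length of the whole input. Its ingredients are classical: threshold sharing \cite{shamir}, bivariate key predistribution \cite{blundo}, additive masking as in private simultaneous messages \cite{fkn,bgik}, stability-based release \cite{dl,ts}, and the Fourier argument for parities \cite{blum}. What is new is an assembly of them that remains secure when exponentially many clients sample from one fixed distribution.

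\textbf{Byzantine Robustness}

Local privacy and short messages both amplify manipulation \cite{csu,asz}. As in those works, our adversary makes the messages follow a law that carries no information. We extend this idea to clients that speak many times, and use it to separate the breakdown points of pure and approximate DP.

\section{System Model}\label{sec:model}

\subsection{FL Protocols}
Records lie in a finite set $\mathcal X$. Client $m$ holds $S_m\in\mathcal X^D$, and all $MD$ records are drawn independently from an unknown distribution $P$.

The uplink transcript of a protocol is a string of $B$ bits. The sender of each position is fixed in advance, which padding ensures at the cost of a factor $M$ in $B$. A client may speak many times. The server's instructions and its final output depend on its coins and on the bits received. We condition on these coins throughout.

Let $q_m(z|\pi,S)$ be the probability that client $m$, holding $S$, sends the bit $z$ after the prefix $\pi$. Let $p_m(\pi|S)$ be the product of these probabilities over its positions in $\pi$. With $\nu_m(\pi)=\E_{S\sim P^D}\,p_m(\pi|S)$, independence gives
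\begin{equation}\label{eq:factor}
\Pb(\pi)=\prod_{m=1}^M\nu_m(\pi).
\end{equation}

\subsection{Privacy}
Two datasets are adjacent if they differ in one position.

\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if, for every client $m$, all values of the other datasets, all adjacent $S,S'$, and every set $\mathcal T$ of transcripts,
\[
\Pb(\mathcal T\mid S_m=S)\le e^\epsilon\,\Pb(\mathcal T\mid S_m=S')+\delta .
\]
\end{definition}

The budget covers the whole training process. If $\delta=0$, every transcript that can occur satisfies
\begin{equation}\label{eq:pure}
p_m(\pi|S)\le e^\epsilon p_m(\pi|S')\quad\text{for adjacent }S,S'.
\end{equation}

\subsection{Byzantine Attacks}
The adversary knows $P$ and sees the instructions and bits sent so far, including the bit about to be delivered. At any time it may take over a client and replace that client's pending and later bits, up to a total of $\beta M$ clients. It does not see the data of clients that have not spoken. This adversary chooses its clients adaptively, whereas \cite{lan} fixes them in advance. Both of our protocols withstand it, and our lower bound on $M$ uses no attack.

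\section{FL Simulation Scheme with One-Bit Clients}\label{sec:scheme}
Fix a protocol $\Pi$ with $B$ uplink bits. The server will generate a transcript of $\Pi$ for imaginary clients, estimating the law of each bit from fresh real clients.

\subsection{Bit Compressor and Aggregation}
To estimate $\E g(S)$ for a function $g:\mathcal X^D\to[0,1]$, we use the scalar case of PRoBit+ with $b=1+1/\epsilon$. Each of $N$ fresh clients uploads $+1$ with probability $(b+g(S))/(2b)$, and $-1$ otherwise. If $N_+$ of the uploads equal $+1$, the estimate is
\begin{equation}\label{eq:agg}
\hat g=\max\{0,\ b(2N_+-N)/N\}.
\end{equation}

\subsection{Simulation Scheme}
By \eqref{eq:factor}, the next bit of client $m$ equals $z$ with probability $\theta_z=\nu_m(\pi z)/\nu_m(\pi)$. Both terms may be exponentially small. The server therefore rescales its queries by a running estimate $\hat\nu_m$ of $\nu_m(\pi)$ and truncates them:
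\begin{equation}\label{eq:query}
g_z(S)=\min\Big\{1,\frac{p_m(\pi|S)}{2\Lambda\hat\nu_m}\Big\}\,q_m(z|\pi,S).
\end{equation}
For a target error $\gamma\in(0,1)$, Algorithm~\ref{alg} uses
\begin{gather*}
\eta=\frac{\gamma}{4B},\qquad \zeta=\frac{\eta^2}{8},\qquad \Lambda=\frac{16\,e^{3+2D\epsilon^2}}{\eta^3},\\
\tau=\frac{\zeta}{4\Lambda},\qquad N=\Big\lceil\frac{8b^2}{\tau^2}\ln\frac4\eta\Big\rceil .
\end{gather*}

\begin{algorithm}[t]
\caption{One-bit simulation of $\Pi$}\label{alg}
Set $\pi$ to the empty string and every $\hat\nu_m$ to $1$\;
\For{each of the $B$ positions, with sender $m$}{
Obtain $\hat g_0,\hat g_1$ from \eqref{eq:agg} and \eqref{eq:query}, using $N$ fresh clients for each\;
Set $\hat\theta_z=\hat g_z/(\hat g_0+\hat g_1)$, or $1/2$ if both vanish\;
Draw $z$ with probability $\hat\theta_z$ and append it to $\pi$\;
Multiply $\hat\nu_m$ by $\hat\theta_z$\;
}
Return the output of $\Pi$ on $\pi$\;
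\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first analyze Algorithm~\ref{alg}, then construct the hard problem and prove the separation. Total variation is abbreviated TV.

\subsection{Universality of One-Bit Aggregation}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$, and let $\Pi$ be $(\epsilon,\delta)$-DP with $\delta\le\gamma^3/(2^{11}B^3D^2)$. Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item It is $(\epsilon,0)$-DP and uses $2BN=e^{4D\epsilon^2}\poly(B,1/\epsilon,1/\gamma)$ clients, each uploading one bit.
\item For every $P$, its output is within TV distance $\gamma$ of the attack-free output of $\Pi$. This holds under any attack with
\[
\beta\le\frac{\tau}{8bB}=\frac{e^{-2D\epsilon^2}}{\poly(B,1/\epsilon,1/\gamma)} .
\]
\end{enumerate}
\end{theorem}

The truncation in \eqref{eq:query} is justified by the following form of the max-information bound, proved in Appendix~\ref{app:a}.

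\begin{lemma}\label{lem:max}
Let $Q$ be an $(\epsilon,\delta)$-DP mechanism with finitely many outputs and $\epsilon\le1$. Let $S\sim P^D$ and $\nu(\pi)=\E Q(\pi|S)$. For every $\Lambda>0$,
\[
\sum_\pi\E\big(Q(\pi|S)-\Lambda\nu(\pi)\big)_+\le2D^2\delta+\frac{e^{3+2D\epsilon^2}}{\Lambda}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Changing a dataset changes the probability of either upload by a factor of at most $b/(b-1)\le e^\epsilon$. This proves 1).

By Hoeffding's inequality, the sampling error of one estimate exceeds $\tau/2$ with probability at most $\eta/2$. The adversary controls at most $N\tau/(4b)$ clients, so it moves an estimate by at most $\tau/2$. Modify the algorithm by replacing any estimate whose error exceeds $\tau$ with the exact value. This changes the output by at most $B\eta=\gamma/4$ in TV.

Call a transcript \emph{good} if at every position, with prefix $\pi$, sender $m$ and bit $z$,
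\[
\theta_z\ge\eta,\qquad \E\big(p_m(\pi|S)-\Lambda\nu_m(\pi)\big)_+\le\zeta\nu_m(\pi).
\]
Under $\Pi$, the first condition fails at a given position with probability at most $\eta$. For the second, apply Lemma~\ref{lem:max} to the prefix, viewed as a mechanism on $S_m$. By \eqref{eq:factor}, the mean over $\pi$ of $\E(p_m-\Lambda\nu_m)_+/\nu_m$ is at most $\eta^3/8=\eta\zeta$. The second condition therefore also fails with probability at most $\eta$, and good transcripts have probability at least $1-\gamma/2$.

Follow a good transcript, and suppose that $\hat\nu_m/\nu_m(\pi)\in[1/2,2]$ at the current position. For both values of $z$, the number $2\Lambda\hat\nu_m\hat g_z/\nu_m(\pi)$ is within $\zeta+4\Lambda\tau=2\zeta$ of $\theta_z$. For the bit that occurs, this gives
\[
1-\eta\le\frac{1-2\zeta/\eta}{1+4\zeta}\le\frac{\hat\theta_z}{\theta_z}\le\frac{1+2\zeta/\eta}{1-4\zeta}\le1+\eta .
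\]
Since $B\eta\le1/4$, the supposition persists by induction. Each good transcript is thus generated with at least $(1-\eta)^B\ge1-\gamma/4$ times its true probability. The three losses add up to $\gamma$.
\end{proof}

\subsection{Locked Parity Learning}\label{sec:construction}
Independent records seem to leave little room for a separation. What a client computes stably from its data tends to be a property of $P$, which many clients can reveal together, one bit at a time.

We avoid this in two steps. First, a client's records hold an election with $2^k$ possible outcomes. The outcome is stable but varies between clients, and it unlocks one linear equation in the model. Second, the election is encrypted so that any $D-h$ records decrypt one another while fewer reveal nothing. A margin $h$ of order $\epsilon^{-1}\ln(1/\delta)$ suffices for an $(\epsilon,\delta)$-DP release, but not for a pure one. The keys belong to $P$ and are shared by all clients, so we must also prove that they cannot be learned.

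\subsubsection{Parameters}
Let $0<\epsilon\le1$ and $0<\delta\le1/e$. Take positive integers $\ell,r$ and $k=\ell r$ such that
\begin{equation}\label{eq:cond}
2\le k\le D/64,\qquad \epsilon\sqrt{D\ell}\ge11\ln(1/\delta).
\end{equation}
Put $J=\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ and $h=2J+1$. Then
\begin{equation}\label{eq:h}
\begin{gathered}
h+1\le6\epsilon^{-1}\ln(1/\delta),\\
2h+1\le11\epsilon^{-1}\ln(1/\delta)\le\sqrt{D\ell}\le D/8 .
\end{gathered}
\end{equation}
Let $L=20Dk$, $d=Lk$ and $\kappa=2^{-6Dk}$, and let $\F$ be the field with $2^L$ elements.

The model is $w\in\F^k$, also viewed as a vector in $\F_2^d$. For $c\in\{0,1\}^k$, write $w(c)=\sum_ic_iw_i\in\F$. Divide $c$ into $r$ blocks $c^1,\dots,c^r\in\{0,1\}^\ell$, and let $w^j(c^j)$ be the contribution of block $j$ to this sum. Thus $w(c)=\sum_jw^j(c^j)$.

\subsubsection{Locks}
A \emph{lock} has a threshold $t\le D+1$ and a \emph{key} $K(X,Y)$, which is a uniformly random polynomial over $\F$ of degree below $6D$ in each variable. An \emph{address} is a nonzero element $a\in\F$.
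\begin{itemize}
\item The \emph{ticket} at $a$ is the polynomial $K(X,a)$.
\item A \emph{box} at $a$ with content $\mu\in\F$ is the polynomial $f(Y)+K(a,Y)$, where $f$ is drawn afresh, uniformly among polynomials of degree below $t$ with $f(0)=\mu$.
\end{itemize}

\subsubsection{Records}
There is an \emph{inner} lock with threshold $D+1$ for each triple $(j,s,s')$, where $j\le r$ and $s\ne s'$ lie in $\{0,1\}^\ell$. There is an \emph{outer} lock with threshold $D-h$ for each symbol of the payload defined below. Let $\sigma$ consist of $w$ and all the keys. A record from $P_\sigma$ is generated as follows.
\begin{enumerate}
\item Draw independently and uniformly a feature $x\in\F_2^d$, two addresses $a,a'$, and a vote $u_{j,s}\in\{0,1\}$ for each $(j,s)$. The label is $y=\langle x,w\rangle\in\F_2$.
\item Draw masks $\phi_1,\dots,\phi_r\in\F$ uniformly subject to $\sum_j\phi_j=0$. For each $(j,s)$, draw shares $\mu_{j,s,s'}$ uniformly subject to
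\[
\sum_{s'\ne s}\mu_{j,s,s'}=w^j(s)+\phi_j .
\]
\item Form the \emph{payload}, a fixed-length string over $\F$. It lists the votes. For each inner lock $(j,s,s')$ it contains a box at $a$ with content $\mu_{j,s,s'}$, the ticket at $a$ if $u_{j,s}=1$, and the ticket at $a'$ if $u_{j,s'}=0$. Absent tickets are replaced by zeros.
\item Output $x,y,a,a'$ and, for each outer lock, its ticket at $a$ and a box at $a$ whose content is the corresponding payload symbol.
\end{enumerate}
The payload has $\mathcal O(r4^\ell D)$ symbols, so a record has $\mathcal O(r4^\ell D^2L)=\mathcal O(4^\ell D^5)$ bits. The task is to output a classifier that predicts $y$ from $x$. Its \emph{accuracy} is its probability of success on a fresh record.

\subsection{Exponential Separation}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:cond}, let $\epsilon'>0$, and put
\[
\alpha=\tfrac14\,\delta^{132k/(\epsilon\sqrt{D\ell})},\qquad \Delta=3\,\delta^{-6\epsilon'/\epsilon}\,2^{-k/2}.
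\]
\begin{enumerate}
\item For $M\ge16(k+5)/\alpha$, there is a one-round $(\epsilon,\delta)$-DP protocol, with $k+L+1\le d$ bits per client, that recovers $w$ with probability at least $0.99$ for every $\sigma$ and every attack with $\beta\le\alpha/9$.
\item For uniform $\sigma$ and no attack, every $(\epsilon',0)$-DP protocol with $M$ clients has expected accuracy at most
\[
\tfrac12+2^{-d}+M\Delta .
\]
\item For uniform $\sigma$, every $(\epsilon',0)$-DP protocol with any number of clients, and every $\beta>0$, some attack of proportion $\beta$ makes the expected accuracy at most
\[
\tfrac12+2^{-d}+2\Delta/\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline of Theorem~\ref{thm:lower}]
We use three properties of a lock. The third says that no fixed linear function of the key is available to more than a tiny fraction of clients.

\begin{lemma}\label{lem:lock}
A lock with threshold $t$ satisfies the following.
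\begin{enumerate}
\item Tickets at $t$ distinct addresses determine the content of every box.
\item Consider at most $D$ boxes at distinct addresses and fewer than $t$ tickets. For a uniform key, their joint law does not depend on the contents.
\item Let $\mathcal A$ consist of $2D$ independent uniform addresses. Let $U_{\mathcal A}$ be the space of keys with $K(a,Y)=K(X,a)=0$ for all $a\in\mathcal A$. A fixed nonzero $\F_2$-linear functional of the key vanishes on $U_{\mathcal A}$ with probability at most $\kappa$.
\end{enumerate}
\end{lemma}

Let $n_{j,s}$ be the sum of the votes $u_{j,s}$ in a dataset. A string $s$ \emph{wins} block $j$ if $n_{j,s}>n_{j,s'}$ for all $s'\ne s$. If every block has a winner, the winners form the \emph{outcome} $c\in\{0,1\}^k$. A dataset is \emph{decisive} if, for some $\sigma$, it can be generated with $2D$ distinct addresses and with every block won by more than $2h$ votes. Its \emph{value} is then $(c,w(c))$.

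\begin{lemma}\label{lem:decisive}
One fixed procedure computes the value of any decisive dataset from any $D-h$ of its records. If those records were drawn from $P_\sigma$, the result has the form $(c,w(c))$ for the model $w$ in $\sigma$. Moreover, a dataset drawn from $P_\sigma^D$ is decisive with probability at least $2\alpha$, and its outcome is then uniform.
\end{lemma}

A stability-based release of the value gives part 1). Parts 2) and 3) follow by applying the next lemma to the likelihoods in \eqref{eq:pure}. Group privacy enters its bound only through $h+1$ records rather than all $D$.

\begin{lemma}\label{lem:var}
Let $\epsilon'\le k$, and let $g>0$ satisfy $g(S)\le e^{\epsilon'}g(S')$ for all adjacent $S,S'$. Put $G(\sigma)=\E_{S\sim P_\sigma^D}\,g(S)$. For uniform $\sigma$,
\[
\sqrt{\operatorname{Var}G}\le3e^{(h+1)\epsilon'}2^{-k/2}\,\E G\le\Delta\,\E G .
\]
\end{lemma}

Appendix~\ref{app:b} proves the three lemmas, and Appendix~\ref{app:c} derives the theorem from them.
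\end{proof}

\begin{corollary}\label{cor}
Call a protocol successful if its expected accuracy is at least $0.51$ for every $\sigma$ and every permitted attack. There is an absolute constant $C$ such that the following hold for $D\ge2$ and $0<\epsilon\le1$.
\begin{enumerate}
\item Let $D\epsilon^2\ge C\ln D$ and $\delta=D^{-20}$. Some problem has a successful $(\epsilon,\delta)$-DP protocol with $B=\mathcal O(D^6)$, to which Theorem~\ref{thm:upper} applies with $\gamma=0.1$. Every successful $(\epsilon,0)$-DP protocol for it has
\[
\min\{M,1/\beta\}\ge e^{\Omega(D\epsilon^2)}.
\]
\item Let $\delta\le1/e$ and $\epsilon\sqrt D\ge C\ln^2(1/\delta)$. Some problem with $\mathcal O(D^5)$-bit records has a successful $(\epsilon,\delta)$-DP protocol with $M=\mathcal O(\sqrt D)$ and $\beta=0.01$. Every successful $(\epsilon,0)$-DP protocol for it has
\[
\min\{M,1/\beta\}\ge e^{\Omega(\epsilon\sqrt D/\ln(1/\delta))}.
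\]
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), take $r=1$ and $\ell=\lfloor10^{-6}D\epsilon^2\rfloor$. Then $\alpha\ge D^{-2.64}/4$ and $B=\mathcal O(D^{5.64})$, so $B^3D^2\delta=\mathcal O(1/D)$. For 2), take $\ell=1$ and $r=\lfloor\epsilon\sqrt D/(132\ln(1/\delta))\rfloor$. Then $\alpha\ge1/(4e)>0.09$. In both cases a large $C$ forces $D$ to be large, ensures \eqref{eq:cond}, and gives $\Delta\le2^{-k/4}$ for $\epsilon'=\epsilon$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The one-bit restriction is costly even without privacy. For any $g$ with values in $[0,1]$, the first two steps in the proof of Lemma~\ref{lem:var} give $\sqrt{\operatorname{Var}G}\le2^{1-k/2}$. Coupling the uploads one at a time with those of the null experiment in Appendix~\ref{app:c} shows that part 2) of Theorem~\ref{thm:lower} holds, with $\Delta=2^{1-k/2}$, whenever each client uploads one bit in total.
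\end{remark}

\subsection{Discussion on the Parameter $D\epsilon^2$}
Theorem~\ref{thm:upper} and Corollary~\ref{cor} identify when scale compensates for pure one-bit uploads. If $D\epsilon^2=\mathcal O(\ln D)$, polynomially many clients suffice for every problem. Above that level the overhead can be exponential, and the tolerable Byzantine proportion can shrink at the same rate. The lower bound allows arbitrary messages, so it also covers protocols that send one bit per coordinate per round. The hard problem is easy for pure DP with a trusted curator, who can learn parities from $\mathcal O(d/\epsilon)$ labeled records \cite{klnrs}.

Identical client distributions are essential to Theorem~\ref{thm:upper}, and they are what makes Theorem~\ref{thm:lower} difficult. With heterogeneous clients, one could simply give each client $D$ copies of a single long parity example.

These are worst-case statements about clients and bits. The hard distribution is artificial and tuned to $D$, its constants are large, and we make no claim about running time.

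\section{Conclusion}\label{sec:conclusion}
On identically distributed records, a single pure private bit per client can reproduce any approximately private FL protocol with polynomially small $\delta$. In the worst case this costs $e^{\Theta(D\epsilon^2)}$, up to polynomial factors, in both the number of clients and the Byzantine tolerance. Longer messages and more rounds do not reduce the cost while $\delta=0$.

The instance attaining this exponent has exponentially long records. For records of polynomial length, our bounds place the exponent between $\epsilon\sqrt D/\ln(1/\delta)$ and $D\epsilon^2$, and closing that gap remains open.

\appendices

\section{Proof of Lemma~\ref{lem:max}}\label{app:a}
Fix $\pi$ with $\nu(\pi)>0$, and let $\E_i$ denote expectation given the first $i$ records. Put $Q_i=\E_iQ(\pi|S)$ and $\rho_i=Q_i/Q_{i-1}$, with $0/0=1$. Let $v_i=\E_{i-1}(e^{-\epsilon}-\rho_i)_+$. We have $\E_{i-1}\rho_i=1$. Privacy and Jensen's inequality give
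\[
\sum_\pi\E\,Q_{i-1}(\rho_i-e^\epsilon)_+\le\delta,\qquad \sum_\pi\E\,Q_{i-1}v_i\le\delta .
\]
Define $\tilde\rho_i=\min\{\rho_i,e^\epsilon\}\,\I\{v_i\le1/D\}$ and $\tilde Q=\nu(\pi)\prod_i\tilde\rho_i$, so that $\tilde Q\le Q(\pi|S)$. Replacing the factors one at a time and using Markov's inequality for $v_i$,
\begin{align*}
\sum_\pi\E(Q-\tilde Q)&\le\sum_{i=1}^D\sum_\pi\E\,Q_{i-1}(\rho_i-\tilde\rho_i)\\
&\le D(\delta+D\delta)\le2D^2\delta .
\end{align*}
For $0\le t\le e^\epsilon$, expanding $(t-e^{-\epsilon})(t-e^\epsilon)$ shows that
\[
t^2\le2t\cosh\epsilon-1+e^\epsilon(e^{-\epsilon}-t)_+ .
\]
Hence $\E_{i-1}\tilde\rho_i^2\le1+2\epsilon^2+3/D$, and $\E\tilde Q^2\le e^{3+2D\epsilon^2}\nu(\pi)^2$. The lemma follows by summing the expectation of
\[
(Q-\Lambda\nu)_+\le(Q-\tilde Q)+\tilde Q^2/(\Lambda\nu)
\]
over $\pi$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:lock}, \ref{lem:decisive} and \ref{lem:var}}\label{app:b}

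\begin{proof}[Proof of Lemma~\ref{lem:lock}]
1) A ticket at $a'$ gives $K(a,a')$, and hence $f(a')$ for a box at $a$. Any $t$ such values determine $f$.

2) Let the boxes be at $a_i$, and suppose that their contents change by $\mu_i$. Choose $I(X)$ of degree below $D$ with $I(a_i)=\mu_i$. Let $Z(Y)=\prod_a(1-Y/a)$, where $a$ ranges over the ticket addresses. Then $\deg Z<t$ and $Z(0)=1$. The translation
\[
f_i\mapsto f_i+\mu_iZ,\qquad K\mapsto K-I(X)Z(Y)
\]
maps the uniform randomness for the old contents bijectively to that for the new contents. It changes no box and no ticket.

3) Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be disjoint address sets of size at most $2D$, and extend their union to $6D$ points of $\F$. The products $I_a(X)I_{a'}(Y)$ of Lagrange polynomials on these points form an $\F$-basis of the keys. Some $\mathcal A_i$ misses both $a$ and $a'$, and then every multiple of that product lies in $U_{\mathcal A_i}$. The three spaces therefore sum to the whole key space, and a nonzero functional cannot vanish on all of them.

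Three independent address sets fail to be disjoint with probability at most $12D^2/(2^L-1)\le\kappa^3$. This bounds the cube of the probability in question.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decisive}]
Any $D-h$ records of a decisive dataset open their own outer boxes and so reveal their payloads. Removing $h$ records does not change a winner, so their votes give $c$. The full dataset has $D+n_{j,c^j}-n_{j,s'}>D+2h$ tickets for the lock $(j,c^j,s')$, of which at least $D+1$ remain. Open these boxes in one remaining record and add the contents over $j$ and $s'$. The masks cancel, leaving $w(c)$. The procedure uses only the given records, so it returns the true contents for any $\sigma$ that generated them.

The outcome of a decisive random dataset is uniform by symmetry. To bound the probability of being decisive, consider one block. Its $2^\ell$ counts are independent $\mathrm{Bin}(D,1/2)$ variables, with mass function $\psi$, distribution function $\Psi$ and maximum $n^*$. Put $H=2h+1$. The block is won by at least $H$ votes with probability
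\[
2^\ell\sum_n\psi(n+H)\Psi(n)^{2^\ell-1}\ \ge\ \E\,\frac{\psi(n^*+H)}{\psi(n^*)},
\]
because $\Pb(n^*=n)\le2^\ell\psi(n)\Psi(n)^{2^\ell-1}$.

For $1\le i\le3D/4$ and $t=2i/D-1$, we have $\psi(i)/\psi(i-1)\ge(1-t)/(1+t)\ge e^{-3t_+}$. By \eqref{eq:h}, every $n\le5D/8$ therefore satisfies
\[
\frac{\psi(n+H)}{\psi(n)}\ge\exp\Big(-\frac{6H}{D}\big((n-D/2)_++H\big)\Big).
\]
Hoeffding's inequality gives $\Pb(n^*>5D/8)\le2^\ell e^{-D/32}$, and the sub-Gaussian maximal inequality gives
\[
\E(n^*-D/2)_+\le\sqrt{\tfrac D2\ln(2^\ell+1)}\le\sqrt{D\ell}.
\]
Conditioning on $n^*\le5D/8$ only lowers this mean. By Jensen's inequality and $H\le\sqrt{D\ell}$, the probability for one block is at least
\[
(1-2^\ell e^{-D/32})\exp\big(-12H\sqrt{\ell/D}\big).
\]

The $r$ blocks and the addresses are independent. By \eqref{eq:cond}, $r2^\ell e^{-D/32}\le2^ke^{-D/32}<0.1$, and the addresses are distinct with probability above $0.9$. Using \eqref{eq:h}, the dataset is decisive with probability at least $\frac12\exp(-12Hr\sqrt{\ell/D})\ge2\alpha$.
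\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Scale $g$ so that $\E G=1$. Then $g\le e^{D\epsilon'}\le e^{Dk}$. View $\sigma$ as a uniform vector over $\F_2$. Let $\omega$ collect the addresses, votes and features of the $D$ records; it is independent of $\sigma$.

If $\omega$ has an outcome $c$, let $V(\omega)$ be the space of functionals $\sigma\mapsto\lambda(w(c))$ with $\lambda:\F\to\F_2$ linear. Otherwise let $V(\omega)=\{0\}$. Identify a feature $x$ with the functional $\langle x,w\rangle$.

For a linear functional $\chi$ of $\sigma$, put
\[
\hat g_\omega(\chi)=\E\big[g(S)(-1)^{\chi(\sigma)}\mid\omega\big].
\]
Parseval's identity gives $\sum_\chi\hat g_\omega(\chi)^2\le e^{2Dk}$ for every $\omega$. The Fourier coefficient of $G$ at $\chi$ is $A_1(\chi)+A_2(\chi)$, where
\begin{align*}
A_1(\chi)&=\E\big[\hat g_\omega(\chi)\,\I\{\chi\notin V(\omega)\}\big],\\
A_2(\chi)&=\E\big[\hat g_\omega(\chi)\,\I\{\chi\in V(\omega)\}\big].
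\end{align*}

Let $E_\chi$ be the event that two addresses coincide or that some nonempty sum of the features lies in $\chi+V(\omega)$. Even conditionally on the votes,
\begin{equation}\label{eq:rare}
\Pb(E_\chi)\le\frac{2D^2}{2^L-1}+2^{D+L-d}\le\kappa .
\end{equation}

\emph{Step 1: functionals outside $V(\omega)$.} We claim that for $\chi\ne0$,
\begin{equation}\label{eq:claim}
\Pb\big(\chi\notin V(\omega),\ \hat g_\omega(\chi)\ne0\big)\le\kappa .
\end{equation}
Suppose first that $\chi$ depends on some key. Let $\mathcal A$ be the set of addresses in $\omega$. Adding an element of $U_{\mathcal A}$ to that key leaves the dataset unchanged. Hence $\hat g_\omega(\chi)=0$ unless $\chi$ vanishes on $U_{\mathcal A}$, and Lemma~\ref{lem:lock}, part 3), gives \eqref{eq:claim}.

Suppose next that $\chi$ depends only on $w$. Fix $\omega\notin E_\chi$ with $\chi\notin V(\omega)$, and average over the keys. An inner lock $(j,s,s')$ with $n_{j,s}\le n_{j,s'}$ has at most $D$ tickets. By Lemma~\ref{lem:lock}, part 2), its contents do not affect the law of the dataset.

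Every string $s$ that does not win block $j$ has such a lock, so its remaining shares are independent and uniform. The shares of a winner reveal only $w^j(c^j)+\phi_j$. In each record these sums are uniform subject to having total $w(c)$, or are independent and uniform if some block has no winner. The law of $S$ given $(\omega,w)$ therefore depends on $w$ only through the functionals in $V(\omega)$ and the features.

By the choice of $\omega$, the functional $\chi$ is outside their span. Some translation of $w$ thus preserves this law and flips $\chi$, so $\hat g_\omega(\chi)=0$. With \eqref{eq:rare}, this proves \eqref{eq:claim}. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:A1}
\sum_{\chi\ne0}A_1(\chi)^2\le\kappa\,\E\sum_\chi\hat g_\omega(\chi)^2\le\kappa e^{2Dk}\le2^{-k}.
\end{equation}

\emph{Step 2: functionals in $V(\omega)$.} A nonzero functional $\lambda(w(c))$ is a rank-one matrix over $\F_2$, so it determines both $\lambda$ and $c$. For $c\ne0$ and $\mu\in\F$, put
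\[
\Gamma(c,\mu)=\E[g(S)\mid\text{the outcome is }c,\ w(c)=\mu].
\]
The variable $w(c)$ is uniform on $\F$. Hence $A_2$ at $(\lambda,c)$ is the probability of the outcome $c$ times the Fourier coefficient of $\Gamma(c,\cdot)$ at $\lambda$. Each outcome has probability at most $2^{-k}$, so Parseval's identity gives
\begin{equation}\label{eq:A2}
\sum_{\chi\ne0}A_2(\chi)^2\le2^{-k}\max_{c\ne0,\,\mu}\Gamma(c,\mu)^2 .
\end{equation}

\emph{Step 3: the outer locks bound $\Gamma$.} Let $S^-$ be the first $D-h-1$ records, and let $g^-(S^-)$ be the minimum of $g$ over their completions. Then $g^-\le g\le e^{(h+1)\epsilon'}g^-$.

Let $\mathcal L$ be the law of $D-h-1$ records with uniform addresses, features and labels, uniform outer keys, and all-zero payloads. Fix $\omega\notin E_0$. The features are linearly independent modulo $V(\omega)$, so the labels are uniform, even given $w(c)$ when there is an outcome $c$. By Lemma~\ref{lem:lock}, part 2), the outer boxes and tickets in $S^-$ have the same law as under $\mathcal L$, whatever $w$ and the payloads are.

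By \eqref{eq:rare}, the law of $S^-$ is thus within TV distance $\kappa$ of $\mathcal L$, both unconditionally and under the conditioning that defines $\Gamma$. Since $\E g^-\le1$,
\[
\Gamma(c,\mu)\le e^{(h+1)\epsilon'}\big(1+2\kappa e^{Dk}\big)\le2e^{(h+1)\epsilon'} .
\]
Combining this with \eqref{eq:A1} and \eqref{eq:A2} by the triangle inequality proves the first inequality of the lemma. The second follows from \eqref{eq:h}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:c}

\emph{Part 1).} Let $t(S)$ be the Hamming distance from $S$ to the set of decisive datasets. If $t(S)\le J$, the client uploads the value of a nearest decisive dataset with probability $\frac12e^{-\epsilon t(S)}$. In all other cases it uploads $\bot$.

Let $S,S'$ be adjacent, so that $|t(S)-t(S')|\le1$.
\begin{itemize}
\item If both distances are at most $J$, the nearest decisive datasets differ in at most $2J+1=h$ positions and have the same value by Lemma~\ref{lem:decisive}. The two probabilities of uploading it are within a factor $e^\epsilon$. The two probabilities of $\bot$ are at least $1/2$ and differ by at most $\epsilon/2$.
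\item If only one distance is at most $J$, it equals $J$, and the two laws are within $\delta/2$ in TV.
\item If neither is, both uploads are $\bot$.
\end{itemize}
The protocol is therefore $(\epsilon,\delta)$-DP.

A value uploaded by a regular client can be computed from $D-h$ of its own records, so it is a true equation $(c,w(c))$. The server returns a model that satisfies the largest number of received equations.

Fix a hyperplane of $\F_2^k$. In the absence of an attack, each client independently uploads a $c$ outside it with probability at least $\alpha/2$. By the Chernoff bound and a union bound, at least $\alpha M/4$ clients do so for every hyperplane, except with probability $2^ke^{-\alpha M/16}<0.01$. For $w'\ne w$, the set $\{c:w'(c)=w(c)\}$ lies in a hyperplane. After any attack, $w$ thus satisfies at least $\alpha M/4-2\beta M>0$ more equations than $w'$.

\emph{Part 2).} If $\epsilon'>k$, then $\Delta>1$ and parts 2) and 3) are trivial. Otherwise put
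\[
\nu_m^\sigma(\pi)=\E_{S\sim P_\sigma^D}\,p_m(\pi|S),\qquad \bar\nu_m=\E_\sigma\nu_m^\sigma,
\]
and $R_m=\nu_m^\sigma/\bar\nu_m$.

In the \emph{null experiment}, each client samples from its own independent copy of $\sigma$. The transcript then has law $\prod_m\bar\nu_m$, and we write $\E_0$ for expectation under this law. The resulting classifier is independent of $w$. Since $\langle x,w\rangle$ is uniform for $x\ne0$, its expected accuracy is at most $\frac12+2^{-d}$.

By \eqref{eq:pure} and Lemma~\ref{lem:var}, every possible transcript satisfies
\begin{equation}\label{eq:R}
\E_\sigma\big(R_m(\pi)-1\big)^2\le\Delta^2 .
\end{equation}
By \eqref{eq:factor}, the TV distance between the real and null transcripts, averaged over $\sigma$, is
\[
\E_\sigma\E_0\Big(1-\prod_mR_m\Big)_+\le\sum_m\E_0\E_\sigma|R_m-1|\le M\Delta .
\]

\emph{Part 3).} We first ignore the adversary's budget. Let $R_m^*(\pi)\ge1$ be the maximum of $R_m$ over all prefixes of $\pi$, including the empty one and $\pi$ itself. Put
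\[
\nu_m^\circ(\pi)=\nu_m^\sigma(\pi)/R_m^*(\pi)\le\bar\nu_m(\pi).
\]
When a regular client $m$ is about to send $z$ after $\pi$, the adversary leaves it alone with probability $R_m^*(\pi)/R_m^*(\pi z)$, and takes it over otherwise. A client that is taken over, now or earlier, sends a fresh bit $z$ with probability proportional to $\bar\nu_m(\pi z)-\nu_m^\circ(\pi z)$.

We check by induction that client $m$ contributes the factor $\bar\nu_m(\pi)$ to the probability of $\pi$, of which $\nu_m^\circ(\pi)$ corresponds to its still being regular. The second statement holds because the probabilities of being left alone telescope to $1/R_m^*(\pi)$. For the first, the total weight on being Byzantine at the next bit is
\[
\bar\nu_m(\pi)-\sum_z\nu_m^\circ(\pi z)=\sum_z\big(\bar\nu_m(\pi z)-\nu_m^\circ(\pi z)\big),
\]
and the attack distributes exactly these summands. Clients are independent given $\sigma$, so the transcript has the null law for every $\sigma$.

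For fixed $\sigma$, the process $R_m$ is a martingale with mean $1$ under the null law. Client $m$ is therefore taken over with probability
\begin{align*}
\E_0\big[R_m(1-1/R_m^*)\big]&\le\E_0[R_m^*-1]\\
&\le2\big(\E_0(R_m-1)^2\big)^{1/2},
\end{align*}
where the last step is Doob's inequality. By \eqref{eq:R}, the average of this bound over $\sigma$ is at most $2\Delta$.

Finally, let the adversary stop if it is about to exceed $\beta M$ clients. By Markov's inequality this happens with probability at most $2\Delta/\beta$, which proves part 3). \hfill$\blacksquare$

\end{document}
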